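# Sublinear Least-Squares Value Iteration in Linear Space via Macbeath Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give Least-Squares Value Iteration (LSVI) algorithms for linear MDPs that remain polynomially sublinear in the number of actions $A$ as the number of episodes $K$ grows. The hashing-based algorithm of Shrivastava, Song and Xu spends $A^{1-\Theta(1/K)}$ time on each maximization over actions. We reduce this to $2^{O(d)}A^{1-\Omega(1/c^2)}$, up to logarithmic factors, where $d$ is the feature dimension and $c=\max\{1,d\log K/\log A\}$. The data structure uses linear space. We keep the regret of LSVI-UCB, and a variance-weighted version attains the minimax leading term $\widetilde O(d\sqrt{H^3K})$ in the same time. A polynomial speedup is therefore possible whenever $d\log K=O(\log A)$. Under the Orthogonal Vectors Hypothesis, we show that the exponent must tend to $1$ as $c$ grows.

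## 1 Introduction

Reinforcement learning (RL) with linear function approximation admits regret bounds that do not depend on the number of actions [JYWJ20]. The running time does depend on it, because every Bellman backup maximizes over all $A$ actions. When the actions are the items of a large catalogue, this step dominates the computation.

Shrivastava, Song and Xu [SSX21, XSS23] treated the maximization as approximate maximum inner product search (Max-IP) and solved it by locality sensitive hashing (LSH). Their main theorem preserves the regret $O(\sqrt{d^3H^4K\iota^2})$ of LSVI-UCB, where $H$ is the horizon and $\iota$ is a logarithmic factor. It replaces $A$ by $A^{1-\Theta(1/K)}$ in the cost of value iteration. However, the saving $A^{\Theta(1/K)}$ is only a constant once $K\ge\log A$. This suggests a question.

> *Can value iteration keep a polynomial speedup over a long learning process, without losing regret and without enlarging the memory?*

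There are three obstacles. (1) Square-root regret needs search error about $K^{-1/2}$, and the saving in the LSH exponent is polynomial in that error. (2) Exact geometric search does not depend on the error, but its exponent tends to $1$ with the dimension. (3) Optimistic Q functions are not linear, and approximate search makes the value estimates discontinuous in their parameters.

In this work, we answer the question whenever $d\log K=O(\log A)$. We build a linear-space Max-IP data structure whose progress is measured by the volume of convex hulls, so that the accuracy enters only through its logarithm. We then combine it with LSVI, with LSVI-UCB and with variance-weighted LSVI-UCB. Finally, we show that a fixed exponent below $1$ is conditionally impossible once $d\log K/\log A$ is unbounded.

## 2 Related Work

**Approximate Maximum Inner Product Search.** For additive error $\epsilon$ on the unit sphere, LSH with almost linear space has query exponent $1-\Theta(\epsilon^2)$ [ALRW17]. For $n$ points in fixed dimension $d\ge4$, exact search with almost linear space has exponent $1-1/\lfloor d/2\rfloor$ [M92, M93]. Alternatively, an $\epsilon$-kernel reduces the data to $O(\epsilon^{-(d-1)/2})$ points [AHV04, AFM17b], which helps only when this is fewer than $n$.

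**Macbeath Regions and Peeling.** Macbeath regions [M52] were applied to approximate polytope membership by Arya, da Fonseca and Mount [AFM17a], with space $O(\epsilon^{-(d-1)/2})$. The same authors used randomly placed regions to cover convex bodies [AFM23]. Our recursion removes large structured subsets until all candidate lists are short. This pattern comes from data structures for Boolean orthogonal vectors [LW17, C17, GGKS26]. We apply it with volume as the measure of progress.

**Provably Efficient Reinforcement Learning.** The rate $\widetilde O(d\sqrt{H^3K})$ is attained by [HZZG23, AJZ23] and is optimal for large $K$ [ZGS21]. Those algorithms maximize over all actions. Our weights, monotone value estimates and splitting of the regression noise follow He, Zhao, Zhou and Gu [HZZG23]. We replan when a determinant doubles, as in [APS11, WZG21]. Our error estimates are a form of policy certificate [DLWB19]. LSH was applied to linear bandits in [YRS+22].

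**Hardness of Max-IP.** Our lower bound uses the encoding of Saha, Xu and Ye [SXY26] and the squaring reduction of [W18, C18].

## 3 Background

### 3.1 Maximum Inner Product Search

**Definition 3.1 ($\epsilon$-index).** Let $Y$ be a list of $n$ points in $[-1,1]^d$. An $\epsilon$-index for $Y$ is a data structure with a deterministic query procedure that, for every $q\in\mathbb R^d$, returns $x\in Y$ with
$$\langle q,x\rangle\ge\max_{x'\in Y}\langle q,x'\rangle-4\epsilon\|q\|_1 .$$

The guarantee holds for all queries at once, so it covers adaptive queries.

### 3.2 Reinforcement Learning

An episodic MDP has a set $\mathcal S$ of $S$ states, a set of $A\ge2$ actions and a horizon $H$. It is *linear* if there are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and unknown $\theta_h,\mu_h$, such that
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1],\qquad \mathbb P_h[s'\mid s,a]=\langle\phi(s,a),\mu_h(s')\rangle .$$
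We use the usual normalization $\|\theta_h\|_2\le\sqrt d$ and $\|\sum_s f(s)\mu_h(s)\|_2\le\sqrt d\,\|f\|_\infty$.

We write $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f$ at the next state. The value of a policy $\pi$ is $V_h^\pi$, and the optimal values are $V_h^*$ and $Q_h^*$. If policy $\pi^k$ is played in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_{k,1}).$$
An adaptive adversary may choose the initial states $s_{k,1}$. As in [SSX21], the features can be preprocessed before learning starts.

## 4 Our Results

Table 1 summarizes the results for online learning. Throughout, $\gamma\in(0,1/5]$ is a free parameter, $p$ is the failure probability, and $\widetilde O$ hides polylogarithmic factors.

| | Preprocess | Space | Regret | Time per episode |
|---|---|---|---|---|
| [JYWJ20] | none | $SAd$ | $\sqrt{d^3H^4K}$ | $HKd^2A$ |
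| [HZZG23] | none | $SAd$ | $d\sqrt{H^3K}$ † | $d^4H^3A$ |
| [SSX21] | $Sd^2A^{1+o(1)}$ | $SA^{1+o(1)}+SAd^2$ | $\sqrt{d^3H^4K}$ | $HKd^2A^{1-\Theta(1/K)}$ |
| Ours, mode I | $2^{O(d)}SA^{1+\gamma}$ | $SAd$ | $\sqrt{d^3H^4K}$ | $2^{O(d)}H^2A^{1-\Omega(\gamma^2/c^2)}$ |
| Ours, mode II | $2^{O(d)}SA^{1+\gamma}$ | $SAd$ | $d\sqrt{H^3K}$ † | $2^{O(d)}H^2A^{1-\Omega(\gamma^2/c^2)}$ |

*Table 1. Here $c=\max\{1,d\log K/\log A\}$. Time is averaged over episodes. Space counts the feature table and the search structures. Logarithmic factors are omitted from time and regret. The mark † indicates an additional term $\mathrm{poly}(d,H,\iota)$.*

### 4.1 Sublinear Least-Squares Value Iteration

We first consider a generative model, with $n$ samples per step from each of at most $d$ spanning state-action pairs. Let $L$ be the span constant defined in Section 9.

**Theorem 4.1 (Informal version of Theorem 9.1).** Let $c=\max\{1,d\log(2dn)/\log A\}$. After preprocessing time $\widetilde O(2^{O(d)}SA^{1+\gamma})$, and with data structures of size $O(SAd)$, LSVI finds an $O(LH^2\sqrt{\iota/n})$-optimal policy. Each maximization over actions takes time $\widetilde O(2^{O(d)}A^{1-\Omega(\gamma^2/c^2)})$.

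The corresponding exponent in [SSX21] is $1-\Theta(\iota/n)$. Ours depends only logarithmically on $n$, but it also depends on $d$.

### 4.2 Sublinear Least-Squares Value Iteration with UCB

Let $\iota=\log(3dHK/p)$. We assume $K\ge\max\{d,H,\iota\}$, since otherwise every algorithm meets the regret bounds below.

**Theorem 4.2 (Main result, informal version of Theorem 10.6).** Let $c=\max\{1,d\log K/\log A\}$. After preprocessing time $\widetilde O(2^{O(d)}SA^{1+\gamma})$, and with data structures of size $O(SAd)$, our algorithm plays all $K$ episodes in total time
$$\widetilde O\big(2^{O(d)}H^2K\cdot A^{\rho}\big),\qquad \rho=1-\Omega(\gamma^2/c^2).$$
With probability $1-p$, its regret is $O(\sqrt{d^3H^4K\iota^2})$ in mode I and $O(d\sqrt{H^3K\iota^3})+\mathrm{poly}(d,H,\iota)$ in mode II.

If the space may be as large as the preprocessing time, the exponent improves to $1-\Omega(\gamma/c)$. The large-space version of [SSX21] has exponent $1-\Theta(1/\sqrt K)$.

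When $c=O(1)$, the condition $K\ge d$ gives $d=O(\log A/\log\log A)$, so $2^{O(d)}=A^{o(1)}$. For example, take $K=\log^{10}A$ and $d=\log A/\log\log A$. LSH then saves a factor $1+o(1)$, the exponent of exact search saves a polylogarithmic factor, and the kernel bound exceeds $A$. Theorem 4.2 saves a factor $A^{\Omega(1)}$.

The theorem has two costs. A fixed exponent needs a fixed $\gamma>0$, so the preprocessing time is slightly larger than in [SSX21]. Also, there is no gain when $2^{O(d)}$ exceeds $A^{1-\rho}$. The next result shows that some restriction on $d\log K$ is needed.

**Theorem 4.3 (Informal version of Theorem 11.2).** Assume the Orthogonal Vectors Hypothesis. For every $\rho<1$ and every polynomial preprocessing budget, there is a constant $c$ for which Theorem 4.2 cannot hold with exponent $\rho$, even when $S=H=1$.

## 5 Our Techniques

Our proofs address four issues.

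- How do we find a set of small volume that contains the best action?
- What if that set contains many actions?
- How do we avoid storing an action many times?
- How do we handle the UCB bonus?

### 5.1 Locate the Maximizer by a Midpoint

Let $C$ be a slightly thickened convex hull of the data. The Macbeath region of $y\in C$ is $C\cap(2y-C)$. If $y$ lies in a cap of $C$, this region has at most twice the volume of the cap. It contains the maximizer $x^*$ whenever $y$ is the midpoint of $x^*$ and a point of the cap. Such midpoints have $2^{-d}$ times the volume of the cap, so random samples of $C$ include one.

### 5.2 Peel Off Crowded Regions

If a small region holds many points, we move them to a child node. The volume drops at each level and is bounded below, so the tree is shallow. A query can afford to visit every node.

### 5.3 Store Each Action Once

We group the points into a few coarse cells and list cells in place of points. This enlarges each region, possibly by far more than its width. A fixed power of the volume reduction still survives, because the volume of a Minkowski sum is a polynomial with nonnegative coefficients.

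### 5.4 Preserve the Regret

Up to a constant factor, the bonus is a maximum of $2^{O(d)}$ linear functions. We approximate only the bonus, and leave the linear part of the Q function unscaled. We also round all learned parameters. The value estimates then lie in a finite class, and their discontinuity does not matter.

## 6 Future Data Structure Design

Our lower bound does not determine how fast the exponent must approach $1$ with $c$. In particular, we do not know whether linear space permits exponent $1-\Omega(1/c)$. We also leave open whether a fixed exponent is possible with preprocessing time $A^{1+o(1)}$ per state.

**Roadmap.** Section 7 lists the tools we cite. Section 8 constructs the data structure. Sections 9 and 10 analyze the two learning algorithms. Section 11 proves the lower bound.

## 7 Preliminaries

### 7.1 Basic Notations

Let $B=[-1,1]^d$, $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$ and $\mathrm{clip}(t)=\min\{H,\max\{0,t\}\}$. For an origin-symmetric convex body $N$, let $\|\cdot\|_N$ be its norm and $N^\circ$ its polar. Logarithms are natural.

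We count real arithmetic operations, comparisons, square roots and random draws at unit cost. All our rounding can be done by binary search.

### 7.2 Convex Geometry

**Fact 7.1 (Minkowski; Rogers and Shephard; see [S14]).** For convex bodies $G,G'\subset\mathbb R^d$, the function $\lambda\mapsto\mathrm{vol}(G+\lambda G')$ on $\lambda\ge0$ is a polynomial with nonnegative coefficients. Moreover, $\mathrm{vol}(G-G)\le4^d\,\mathrm{vol}(G)$.

**Fact 7.2 ([C95, MSW96]).** A linear program with $O(d)$ variables and $n$ constraints can be solved in expected time $2^{O(d)}n$. By duality, the same bound applies to the feasibility and value of a program with $n$ nonnegative variables and $O(d)$ equations.

**Fact 7.3 ([DFK91, LV06]).** Let a convex body $G$ be given by a membership oracle, together with $z$ and $R\ge2$ such that $z+R^{-1}B\subseteq G\subseteq z+RB$. Each of the following takes $\mathrm{poly}(d,\log R,\log(1/\xi))$ operations and oracle calls:

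- drawing a point of $G$ within total variation distance $\xi$ of uniform;
- estimating $\mathrm{vol}(G)$ within a factor $1.1$, with probability $1-\xi$.

### 7.3 Probabilistic Tools

Besides the Chernoff, Hoeffding and Azuma inequalities, we use the following. Parts (a) and (b) are from [APS11]. Part (c) is from [ZG22, Theorem 4.3].

**Lemma 7.4.** Let $z_1,\dots,z_K\in\mathbb R^d$ be predictable with $\|z_i\|_2\le1$. Let $\eta_i$ be martingale differences with $|\eta_i|\le R$. Put
$$\Lambda_k=H^{-2}I+\sum_{i<k}z_iz_i^\top,\qquad Z_k=\sum_{i<k}z_i\eta_i,\qquad g=d\log(1+KH^2).$$

(a) We have $\sum_k\min\{1,\|z_k\|^2_{\Lambda_k^{-1}}\}\le2g$.

(b) With probability $1-\xi$, $\|Z_k\|^2_{\Lambda_k^{-1}}\le R^2(g+2\log(1/\xi))$ for all $k$.

(c) Suppose the conditional variances are at most $\nu^2$, and $|\eta_i|\,\|z_i\|_{\Lambda_i^{-1}}\le\omega\le R$. Let $\lambda=\log(32K^2(1+\log(R/\omega))/\xi)$. With probability $1-\xi$, $\|Z_k\|_{\Lambda_k^{-1}}\le12\nu\sqrt{g\lambda}+30\omega\lambda$ for all $k$.

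## 8 Data Structures

Section 8.1 states the guarantee. Sections 8.2 and 8.3 give the construction, and Sections 8.4–8.6 analyze it.

### 8.1 Sublinear Max-IP Data Structure

**Theorem 8.1.** Let $Y$ consist of $n$ points in $B$. Let $\epsilon,p\in(0,1)$ and $\gamma\in(0,1/5]$, and let $c\ge1$ satisfy $(1+1/\epsilon)^d\le n^c$. Put
$$\ell=\lceil d\log(3d/\epsilon)+\log(6n^2/p)\rceil .$$
In expected time $2^{O(d)}\ell^{O(1)}n^{1+\gamma}$, we can build a structure that is an $\epsilon$-index with probability $1-p$. Its query time is $2^{O(d)}\ell^{O(1)}n^{1-\delta}$, with either of the following choices.

- **Linear space:** $\delta=\gamma^2/(4c^2)$. The structure consists of a reordering of $Y$ and $O(n^{0.91})$ further words.
- **Larger space:** $\delta=\gamma/(4c)$. The space is $2^{O(d)}\ell^{O(1)}n^{1+\gamma}$.

We prove both versions together. Set $\tau=\gamma/c$ for linear space and $\tau=1$ for larger space. Define
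$$\delta=\frac{\gamma\tau}{4c},\qquad m=n^\gamma,\qquad \eta=\epsilon^\tau,\qquad M=\lceil2^{d+1}m\ell\rceil,\qquad \kappa=2^{d+4}\ell .$$
If $n^\delta<24^d\ell$, a linear scan already meets the bounds. We therefore assume
$$m^{\tau/2}\ge n^\delta\ge24^d\ell, \tag{1}$$
where the first step follows from $c\ge1$.

### 8.2 Approximating a Norm

The following standard net argument lets us test many points against one body.

**Lemma 8.2.** Let $N$ be an origin-symmetric convex body. Let $U$ consist of $\lceil8^d\log(9^d/\xi)\rceil$ independent uniform points of $N^\circ$, and set
$$\widetilde N=\{z:|\langle u,z\rangle|\le1\text{ for all }u\in U\}.$$
Then $N\subseteq\widetilde N$, and with probability $1-\xi$ also $\widetilde N\subseteq2N$.

*Proof.* The first inclusion holds because $U\subseteq N^\circ$.

Take a $1/4$-net of $N^\circ$ in its own norm, of size at most $9^d$. For a net point $u_0$, the set $\frac78u_0+\frac18N^\circ$ lies in $N^\circ$, has relative volume $8^{-d}$, and is within distance $1/4$ of $u_0$. With probability $1-\xi$, the sample meets all these sets and is thus a $1/2$-net.

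Since $\|z\|_N=\max_{u\in N^\circ}\langle u,z\rangle$, we then have $\max_{u\in U}\langle u,z\rangle\ge\frac12\|z\|_N$ for every $z$. ∎

### 8.3 Algorithm

For a nonempty set $X$, write $C(X)=\mathrm{conv}(X)+\epsilon B$. We build a tree by calling Build$(Y)$.

**Algorithm 1: Build$(X)$**

1. Put $C=C(X)$ and $\Delta=C-C$.
2. *Form cells.* For larger space, every point is its own cell. For linear space, compute $\widetilde\Delta$ by Lemma 8.2. Repeatedly choose an unassigned point $x$, and make a cell of all unassigned points in $x+\frac\eta4\widetilde\Delta$.
3. *Sample.* Draw $M$ independent uniform points of $C$. Discard those outside $\mathrm{conv}(X)+\frac\epsilon2B$.
4. *Form regions.* For each remaining sample $y$:
   - Put $N_y=(C-y)\cap(y-C)$ and compute $\widetilde N_y$.
   - If $X\cap(y+\widetilde N_y)$ is empty, discard $y$. Otherwise record one of its points as the *witness* of $y$.
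   - Let $T_y$ be the union of the cells that meet $y+\widetilde N_y$.
   - For $R_y=\mathrm{vol}\,C(T_y)/\mathrm{vol}\,C$, compute an estimate $\widehat R_y\in[R_y,2R_y]$. Call $y$ *small* if $\widehat R_y\le m^{-\tau/2}$.
5. *Peel.* Start with $X_0=X$ and go through the small samples once. Whenever $|T_y\cap X_0|>n^{-\delta}|X|$, create a child by Build$(T_y\cap X_0)$ and delete these points from $X_0$.
6. *Store.* Keep the samples, pointers to the witnesses, and the cells of the final set $X_0$. For each small $y$, keep a *list* of pointers to the cells of $T_y\cap X_0$.

**Query$(q)$**

1. If $q=0$, return any point. Otherwise obtain $\hat q$ by rounding each coordinate of $q/\|q\|_1$ toward zero to a multiple of $\epsilon/d$.
2. At every node, inspect all witnesses. Also inspect all points in the lists of the $\kappa$ small samples with largest $\langle\hat q,y\rangle$, or of all small samples if there are fewer.
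3. Return the inspected point with largest inner product with $\hat q$.

Ties are broken by a fixed rule. Step 5 removes whole cells, so step 6 is well defined. Every point of $Y$ lies in the final set $X_0$ of exactly one node.

Until Section 8.6, we assume that the samples are exactly uniform, that the volume estimates are valid, and that Lemma 8.2 always succeeds.

### 8.4 Volume Reduction

**Lemma 8.3 (Cells).** Two points in one cell differ by an element of $\eta\Delta$. In the linear-space version, a node has at most $9^dm$ cells.

*Proof.* Singleton cells need no proof. Otherwise, differences lie in $\frac\eta2\widetilde\Delta\subseteq\eta\Delta$.

Two chosen centers do not differ by an element of $\frac\eta4\Delta$. The translates of $\frac\eta8\Delta$ at the centers are therefore disjoint. They all lie in one translate of $(1+\frac\eta8)\Delta$. Their number is at most $(9/\eta)^d\le9^dn^{c\tau}=9^dm$. ∎

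**Lemma 8.4 (Enlarged regions stay small).** If a retained sample $y$ has $\mathrm{vol}\,N_y\le\mathrm{vol}(C)/m$, then $y$ is small.

*Proof.* Step 3 ensures $\frac\epsilon2B\subseteq N_y$. Together with Lemma 8.3, this gives
$$C(T_y)\subseteq y+2N_y+\eta\Delta+\epsilon B\subseteq y+4N_y+\eta\Delta .$$
Let $F(\lambda)=\mathrm{vol}(4N_y+\lambda\Delta)$. We bound $F$ at two points.

- Since $\Delta\subseteq4B$, we have $\epsilon\Delta\subseteq8N_y$. Hence $F(\epsilon)\le12^d\,\mathrm{vol}(C)/m$.
- Since $2N_y\subseteq(C-y)+(y-C)=\Delta$, Fact 7.1 gives $F(1)\le3^d\,\mathrm{vol}\,\Delta\le12^d\,\mathrm{vol}\,C$.

By Fact 7.1, $F(\lambda)=\sum_ia_i\lambda^i$ with $a_i\ge0$. Therefore
$$F(\eta)=\sum_i(a_i\epsilon^i)^\tau a_i^{1-\tau}\le F(\epsilon)^\tau F(1)^{1-\tau}\le12^dm^{-\tau}\,\mathrm{vol}\,C,$$
where the first step uses $\eta=\epsilon^\tau$, the second is Hölder's inequality, and the third uses the two bounds above. By (1), $\widehat R_y\le2\cdot12^dm^{-\tau}\le m^{-\tau/2}$. ∎

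**Lemma 8.5 (Size of the tree).** The depth is at most $1/(2\delta)\le\log n$, and there are at most $2\sqrt n$ nodes. Each list at a node $X$ covers at most $n^{-\delta}|X|$ points.

*Proof.* We have $\mathrm{vol}\,C(Y)\le(2+2\epsilon)^d$, and $\mathrm{vol}\,C(X)\ge(2\epsilon)^d$ at every node. Passing to a child multiplies the volume by at most $m^{-\tau/2}$. A node of depth $j$ thus satisfies $m^{j\tau/2}\le n^c$, which means $j\le1/(2\delta)$. By (1), this is at most $\log n$.

The children of $X$ are disjoint and each has more than $n^{-\delta}|X|$ points. There are fewer than $n^\delta$ of them. Since $n^\delta\ge2$, the number of nodes is at most $\sum_{j\le1/(2\delta)}n^{\delta j}\le2\sqrt n$.

After $y$ is processed in step 5, we have $|T_y\cap X_0|\le n^{-\delta}|X|$. Later deletions preserve this bound. ∎

### 8.5 Correctness for All Queries

There are at most $(3d/\epsilon)^d$ rounded queries $\hat q$. Each satisfies $0<\|\hat q\|_1\le1$. At a node with body $C$, define the cap
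$$D_{\hat q}=\{z\in C:\langle\hat q,z\rangle\ge t\},$$
with $t$ chosen so that $\mathrm{vol}\,D_{\hat q}=\mathrm{vol}(C)/(2m)$. Caps appear only in the analysis.

**Lemma 8.6.** With probability $1-p/3$, the following hold at every node $X$, for every $\hat q$.

(a) At most $\kappa$ of the $M$ samples lie in $D_{\hat q}$.

(b) For every $x\in X$, some sample lies in $\frac12(x+D_{\hat q})$.

*Proof.* The set $X$ is determined before its samples are drawn, so we may condition on it.

The expected number of samples in the cap is $M/(2m)\le\kappa/8$. By the Chernoff bound, (a) fails with probability at most $(e/8)^\kappa\le e^{-\ell}$.

The set in (b) lies in $C$ and has relative volume $2^{-d}/(2m)$. It is missed with probability at most $e^{-\ell}$.

There are at most $2n^2(3d/\epsilon)^d$ events in total, and a union bound finishes the proof. ∎

**Lemma 8.7.** On the event of Lemma 8.6, the structure is an $\epsilon$-index.

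*Proof.* Let $x^*$ maximize $\langle\hat q,\cdot\rangle$ over $Y$. Consider the node $X$ whose final set $X_0$ contains $x^*$.

By (b), some sample has the form $y=(x^*+z)/2$ with $z\in D_{\hat q}$. It lies in $\mathrm{conv}(X)+\frac\epsilon2B$. Also $x^*-y=y-z$ belongs to $N_y$. Thus $y$ is retained, it has a witness $w$, and $x^*\in T_y$.

*Case 1: $x^*\in D_{\hat q}$.* Then $y\in D_{\hat q}$ by convexity. The set $\{u\in N_y:\langle\hat q,u\rangle\ge0\}$ has half the volume of $N_y$, and its translate by $y$ lies in $D_{\hat q}$. Hence $\mathrm{vol}\,N_y\le\mathrm{vol}(C)/m$, and $y$ is small by Lemma 8.4.

Samples in the cap have larger inner product than samples outside it. By (a), the query opens the list of $y$, so it inspects $x^*$.

*Case 2: $x^*\notin D_{\hat q}$.* Then $\langle\hat q,y\rangle\ge\langle\hat q,x^*\rangle$. Every point of $C$ has inner product at most $\langle\hat q,x^*\rangle+\epsilon$. For $u\in N_y$ we have $y-u\in C$, and hence $\langle\hat q,u\rangle\ge-\epsilon$. Since $w\in y+2N_y$, we get $\langle\hat q,w\rangle\ge\langle\hat q,x^*\rangle-2\epsilon$.

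In both cases the answer is $2\epsilon$-optimal for $\hat q$. Replacing $\hat q$ by $q/\|q\|_1$ changes each inner product with a point of $B$ by at most $\epsilon$. The error for $q$ is therefore at most $4\epsilon\|q\|_1$. ∎

### 8.6 Running Time Analysis

*Proof of Theorem 8.1.* Nodes of equal depth are disjoint, so $\sum_X|X|\le n(1+\log n)$.

**Query time.** A node costs $O(dM+d\kappa n^{-\delta}|X|)$. By Lemma 8.5, the total is
$$2^{O(d)}\ell^{O(1)}\big(n^{1/2+\gamma}+n^{1-\delta}\big).$$
The second term dominates because $\gamma\le1/5$ and $\delta\le1/20$.

**Space.** We order $Y$ so that every stored cell is an interval. In the linear-space version, a node needs $O(9^dmM)$ further words by Lemma 8.3. The total is
$$O(18^d\ell\,n^{1/2+2\gamma})\le O(n^{1/2+2\gamma+\delta})\le O(n^{0.91}),$$
where the first step follows from (1), and the second from $\gamma\le1/5$ and $\delta\le1/100$. In the larger-space version, a node needs $O(M(d+|X|))$ words.

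**Preprocessing time.** Membership in $\mathrm{conv}(X')+\lambda B$, for $X'\subseteq X$, is a linear program with $O(|X|+d)$ nonnegative variables and $O(d)$ equations. So is the maximization of a linear function over $\Delta$ or $N_y$, which decides membership in the polar. By Fact 7.2, each oracle call takes expected time $2^{O(d)}|X|$.

Each body $C(X')$ lies in $2B$ and contains $x+\epsilon B$ for any $x\in X'$. Each polar lies between $\frac1{4d}B$ and $\frac2\epsilon B$. Thus Fact 7.3 applies to all of them.

Forming a cell or processing a sample costs $2^{O(d)}\ell^{O(1)}|X|$. Singleton cells cost $O(|X|)$ in total. A node therefore costs $2^{O(d)}\ell^{O(1)}m|X|$, and summing gives the stated bound.

**Failure probability.** We abort if the depth exceeds $1/(2\delta)$, so the cost bounds hold in every case. By (1), Fact 7.3 and Lemma 8.2 are invoked $n^{O(1)}$ times. Take $\xi=p/n^{O(1)}$ in each call, so that $\log(1/\xi)=O(\ell)$. The execution can then be coupled with the ideal one, with failure probability at most $2p/3$. Lemmas 8.6 and 8.7 complete the proof. ∎

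## 9 Sublinear Least-Squares Value Iteration

### 9.1 Algorithm

We use the span assumption of [SSX21]. There are at most $d$ known pairs $(s_j,a_j)$ with linearly independent features such that
$$\phi(s,a)=\sum_j\psi_j(s,a)\,\phi(s_j,a_j),\qquad\|\psi(s,a)\|_1\le L .$$

For each state $s$, build an $\epsilon$-index on the vectors $\psi(s,a)/L$. Use $\epsilon=1/(8d\sqrt n)$ and failure probability $p/(2S)$. For each $h$ and $j$, draw $n$ independent next states $s'_{h,j,l}$.

Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, define the vector $q_h$ by
$$q_{h,j}=r_h(s_j,a_j)+\frac1n\sum_{l=1}^n\widehat V_{h+1}(s'_{h,j,l}).$$
Let $\pi_h(s)$ be the answer of the index of $s$ to $q_h$, and put $\widehat V_h(s)=\mathrm{clip}\langle q_h,\psi(s,\pi_h(s))\rangle$.

### 9.2 Regret and Running Time Analysis

**Theorem 9.1.** Let $\iota=\log(4Hd/p)$. With probability $1-p$, we have $V_1^*-V_1^\pi\le3LH^2\sqrt{\iota/n}$ at every state. Value iteration makes at most $H\min\{S,dn\}$ queries, and each action of $\pi$ takes one more. The indexes obey Theorem 8.1 on $A$ points, with $c=O(\max\{1,d\log(2dn)/\log A\})$.

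*Proof.* Condition on valid indexes, and put $\zeta=LH\sqrt{\iota/n}$. The function $\widehat V_{h+1}$ is independent of the samples of step $h$. By Hoeffding's inequality, with probability $1-p/2$ every $q_{h,j}$ is within $H\sqrt{\iota/n}$ of its conditional mean. Linearity then gives
$$\big|\langle q_h,\psi\rangle-r_h-\mathbb P_h\widehat V_{h+1}\big|\le\zeta$$
at every state-action pair. Since $\|q_h\|_1\le2dH$, the search error is at most $8\epsilon dHL\le\zeta$.

Backward induction now yields
$$V_h^*-2(H-h+1)\zeta\le\widehat V_h\le V_h^\pi+(H-h+1)\zeta .$$
Clipping preserves both inequalities because $V_h^*\le H$ and $V_h^\pi\ge0$. Taking $h=1$ proves the error bound. The query bound holds because $\widehat V_{h+1}$ is needed only at sampled states. ∎

## 10 Sublinear Least-Squares Value Iteration with UCB

Section 10.1 linearizes the bonus, and Section 10.2 gives the algorithm. Sections 10.3 and 10.4 establish the confidence bounds. Section 10.5 proves the main theorem.

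Throughout, $\iota=\log(3dHK/p)$ and $K\ge\max\{d,H,\iota\}$.

### 10.1 Linearizing the Bonus

**Lemma 10.1.** Let $\mathcal N$ be the set of points of $\frac2{\sqrt d}\mathbb Z^d$ with Euclidean norm at most $3$. Then $|\mathcal N|\le9^d$, and every $z$ satisfies
$$\|z\|_2\le\max_{u\in\mathcal N}\langle u,z\rangle\le3\|z\|_2 .$$

*Proof.* Let $\|z\|_2=1$. The lattice point $u$ nearest to $2z$ is within distance $1$ of it, so $u\in\mathcal N$ and $\langle u,z\rangle\ge1$. The upper bound is the Cauchy–Schwarz inequality.

The lattice cubes centered at $\mathcal N$ lie in the ball of radius $4$, whose volume is at most $4^d(2\pi e/d)^{d/2}$. Hence $|\mathcal N|\le(2\sqrt{2\pi e})^d\le9^d$. ∎

The set $\mathcal N$ can be listed in time $2^{O(d)}$ by fixing one coordinate at a time.

### 10.2 Algorithm

Let $C_\beta$ be a large absolute constant and $\alpha=1/(HK)$. The two modes use the following parameters.

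- **Mode I:** $\Gamma=d^2\iota$ and $\beta=C_\beta d\sqrt\iota$.
- **Mode II:** $\Gamma=d^3H\iota^2$, $\beta=C_\beta\sqrt d\,\iota$ and $\bar\beta=C_\beta H\sqrt\Gamma\ge\beta$.

Let $\mathrm{rd}$ round every entry to the nearest multiple of $1/(4dK)$. Write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$, and let $r_{k,h}$ be the observed reward. Given weights $\sigma_{k,h}\ge1$, define
$$\Lambda_{k,h}=H^{-2}I+\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}\phi_{i,h}^\top,\qquad x_{k,h}=\|\phi_{k,h}\|_{\Lambda_{k,h}^{-1}} .$$

**Algorithm 2**

*Preprocess.* For each state $s$, build an $\epsilon$-index on $\{\phi(s,a)\}_a$ with failure probability $p/(2S)$. Here $\epsilon=K^{-C_0}$, and the absolute constant $C_0$ is chosen after $C_\beta$.

*Plan.* Make a new plan at $k=1$, and at every episode $k$ in which $\det\Lambda_{k,h}>2\det\Lambda_h$ for some $h$. Here $\Lambda_h$ is the matrix saved by the last plan. Start from $V_{H+1}=E_{H+1}=0$. For $h=H,\dots,1$:

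1. Save $\Lambda_h=\Lambda_{k,h}$. Compute a Cholesky factorization $\Lambda_h^{-1}=F_hF_h^\top$, and put
$$G_h=\mathrm{rd}(F_h),\qquad b_h(s,a)=2\max_{u\in\mathcal N}\langle G_hu,\phi(s,a)\rangle .$$
2. Put $Q_h=\langle w_h,\phi\rangle+\beta b_h$, where
$$w_h=\mathrm{rd}\Big(\Lambda_h^{-1}\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}\big(r_{i,h}+V_{h+1}(s_{i,h+1})\big)\Big).$$
3. To evaluate $\pi_h(s)$, query the index of $s$ with $q_u=w_h+2\beta G_hu$ for every $u\in\mathcal N$. Among the answers $a_u$, choose one maximizing $\langle q_u,\phi(s,a_u)\rangle$.
4. Put $V_h(s)=\mathrm{clip}(Q_h(s,\pi_h(s))+\alpha)$. In mode II, replace this by its minimum with the $V_h(s)$ of the preceding plan, if there is one.
5. In mode II, for $f\in\{V_{h+1},V_{h+1}^2/H,E_{h+1}\}$, define
$$\widehat{\mathbb P}_hf=\Big\langle\phi,\ \mathrm{rd}\Big(\Lambda_h^{-1}\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}f(s_{i,h+1})\Big)\Big\rangle .$$
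Then define the error estimate
$$E_h(s)=\mathrm{clip}\big(\alpha+[3\bar\beta b_h+\widehat{\mathbb P}_hE_{h+1}](s,\pi_h(s))\big).$$

These functions are represented by their parameters and are evaluated only at visited states.

*Act.* Play $a_{k,h}=\pi_h(s_{k,h})$ using the current plan. In mode I, set $\sigma_{k,h}=H$. In mode II, evaluate the following at $(s_{k,h},a_{k,h})$:
$$\begin{aligned}
e_{k,h}&=\mathrm{clip}\big(\widehat{\mathbb P}_hE_{h+1}+2\bar\beta b_h\big),\\
v_{k,h}&=H\,\mathrm{clip}\big(\widehat{\mathbb P}_h(V_{h+1}^2/H)\big)-\mathrm{clip}\big(\widehat{\mathbb P}_hV_{h+1}\big)^2,\\
\sigma_{k,h}^2&=\max\big\{1,\ v_{k,h}+(5+\Gamma^2)He_{k,h},\ \Gamma Hx_{k,h}\big\}.
\end{aligned}$$

All indexes are valid with probability $1-p/2$. From now on we fix valid indexes.

**Lemma 10.2 (Deterministic properties).**

(a) The number of plans is at most $J=O(dH\log K)$.

(b) We have $\|\phi\|_{\Lambda_h^{-1}}\le b_h\le7\|\phi\|_{\Lambda_h^{-1}}$. In episode $k$, the current plan has $b_h(s_{k,h},a_{k,h})\le10x_{k,h}$.

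(c) We have $Q_h(s,\pi_h(s))\ge\max_aQ_h(s,a)-\alpha$.

(d) All functions $V_h$, $V_h^2/H$ and $E_h$ lie in a fixed class $\mathcal F$ of $[0,H]$-valued functions with $\log|\mathcal F|=O(\Gamma)$. This bound does not depend on $C_\beta$.

*Proof.* We have $H^{-2}I\preceq\Lambda_{k,h}\preceq KI$. Each of the $H$ determinants therefore doubles at most $d\log_2(KH^2)$ times, which proves (a).

Rounding changes a vector or matrix by at most $1/(8K)$ in norm, and $\|\phi\|_2\le\sqrt K\|\phi\|_{\Lambda_h^{-1}}$. It thus changes a linear prediction, or $\|F_h^\top\phi\|_2$, by at most $\frac18\|\phi\|_{\Lambda_h^{-1}}$. Lemma 10.1 gives the first claim of (b).

In episode $k$, the eigenvalues of $\Lambda_h^{-1/2}\Lambda_{k,h}\Lambda_h^{-1/2}$ are at least $1$ and have product at most $2$. So $\Lambda_{k,h}\preceq2\Lambda_h$, which gives the second claim of (b).

Every rounded regression vector has norm at most $2KH^3+1$, and $\|G_h\|\le H+1$. Hence $\|q_u\|_1=O(K^5)$, and $4\epsilon\|q_u\|_1\le\alpha$ for large $C_0$. Since $Q_h=\max_u\langle q_u,\phi\rangle$, this proves (c).

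Each rounded entry has $K^{O(1)}$ possible values. With the indexes fixed, each function in (d) is determined by $O(d^2)$ such entries in mode I, and by $O(Jd^2)$ in mode II. This proves (d). ∎

### 10.3 Upper Bound on Fluctuations

For $f:\mathcal S\to[0,H]$, let
$$Z_{k,h}(f)=\Big\|\sum_{i<k}\sigma_{i,h}^{-2}\phi_{i,h}\big(f(s_{i,h+1})-\mathbb P_hf(s_{i,h},a_{i,h})\big)\Big\|_{\Lambda_{k,h}^{-1}} .$$

The functions $\mathbb P_hf$ and $r_h+\mathbb P_hf$ are linear in $\phi$, with coefficient vectors $w$ of norm at most $2H\sqrt d$. The ridge bias thus contributes $H^{-2}\|w\|_{\Lambda_h^{-1}}\le2\sqrt d$. Adding the noise and the rounding error, a plan made in episode $k$ satisfies
$$\begin{aligned}
|\widehat{\mathbb P}_hf-\mathbb P_hf|&\le\big(Z_{k,h}(f)+3\sqrt d\big)\,b_h,\\
|\langle w_h,\phi\rangle-r_h-\mathbb P_hV_{h+1}|&\le\big(Z_{k,h}(V_{h+1})+3\sqrt d\big)\,b_h .
\end{aligned}\tag{2}$$

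**Lemma 10.3.** With probability $1-p/4$, the following hold for all $k$, $h$ and $f\in\mathcal F$.

(a) $Z_{k,h}(f)$ is $O(\sqrt\Gamma)$ in mode I and $O(H\sqrt\Gamma)$ in mode II.

(b) In mode II, suppose $f\ge V_{h+1}^*$ and, for all $i<k$,
$$\sigma_{i,h}^2\ge\big[\mathbb V_hV_{h+1}^*+\Gamma^2\,\mathbb V_h(f-V_{h+1}^*)\big](s_{i,h},a_{i,h}). \tag{3}$$
Then $Z_{k,h}(f)=O(\sqrt d\,\iota)$.

*Proof.* Fix $h$, and put $z_i=\phi_{i,h}/\sigma_{i,h}$. For a function $g$, put
$$\eta_i(g)=\frac{g(s_{i,h+1})-\mathbb P_hg(s_{i,h},a_{i,h})}{\sigma_{i,h}} .$$
The weight is chosen before $s_{i,h+1}$ is observed, so these are martingale differences.

Part (a) follows from Lemma 7.4(b) and a union bound over $\mathcal F$ and $h$. We use $R=1$ in mode I and $R=H$ in mode II.

For (b), every $[0,H]$-valued $g$ satisfies
$$|\eta_i(g)|\,\|z_i\|_{\Lambda_{i,h}^{-1}}\le Hx_{i,h}/\sigma_{i,h}^2\le1/\Gamma .$$
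Multiply $\eta_i(g)$ by the predictable indicator of $\mathbb V_hg(s_{i,h},a_{i,h})\le\nu^2\sigma_{i,h}^2$. We apply Lemma 7.4(c) with $\omega=1/\Gamma$ in two ways.

- Take $g=V_{h+1}^*$ and $\nu=1$. Then $\lambda=O(\iota)$, and the bound is $O(\sqrt d\,\iota)$.
- Take $g=\max\{f-V_{h+1}^*,0\}$ and $\nu=1/\Gamma$, with a union bound over $f\in\mathcal F$. Then $\lambda=O(\Gamma)$, and the bound is $O(\sqrt{d\iota/\Gamma}+1)=O(1)$.

Under the hypotheses of (b), all indicators with $i<k$ equal $1$, and the two functions $g$ sum to $f$. The triangle inequality finishes the proof. ∎

We work on this event below. In mode II, part (a) and (2) give
$$|\widehat{\mathbb P}_hf-\mathbb P_hf|\le\bar\beta b_h \tag{4}$$
for each of the three functions in step 5.

### 10.4 Value Difference by Induction

**Lemma 10.4 (Weights).** In mode II, suppose the plan used in episode $k$ satisfies $V_{h+1}^*\le V_{h+1}\le V_{h+1}^\pi+E_{h+1}$. Then, at $(s_{k,h},a_{k,h})$ and omitting the indices $k,h$ on $e,\sigma,x$,
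$$\mathbb P_hE_{h+1}\le e\le\mathbb P_hE_{h+1}+\min\{H,3\bar\beta b_h\}, \tag{5}$$
$$\mathbb V_hV_{h+1}^*+\Gamma^2He\le\sigma^2\le1+\mathbb V_hV_{h+1}^\pi+(10+\Gamma^2)He+\Gamma Hx . \tag{6}$$

*Proof.* Inequality (4) gives (5), and also $e\ge\min\{H,\bar\beta b_h\}$. Each clipped estimate in $v_{k,h}$ therefore has error at most $e$. Hence $|v_{k,h}-\mathbb V_hV_{h+1}|\le3He$.

Let $g$ be $V_{h+1}^*$ or $V_{h+1}^\pi$. Then $0\le V_{h+1}-g\le E_{h+1}$. So both $\mathbb P_h(V_{h+1}^2-g^2)$ and $(\mathbb P_hV_{h+1})^2-(\mathbb P_hg)^2$ lie in $[0,2He]$. It follows that $|v_{k,h}-\mathbb V_hg|\le5He$, and (6) follows from the definition of $\sigma$. ∎

**Lemma 10.5 (Optimism).** Every plan satisfies $V_h\ge V_h^*$ and
$$(V_h-V_h^\pi)(s)\le\alpha+\big[\min\{H,2\beta b_h\}+\mathbb P_h(V_{h+1}-V_{h+1}^\pi)\big](s,\pi_h(s)). \tag{7}$$
In mode II, it also satisfies $V_h-V_h^\pi\le E_h$.

*Proof.* We use induction over plans, and backward induction over $h$ within a plan. Consider a plan made in episode $k$. We first show
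$$|\langle w_h,\phi\rangle-r_h-\mathbb P_hV_{h+1}|\le\beta b_h . \tag{8}$$
In mode I, this follows from (2) and Lemma 10.3(a).

In mode II, fix $i<k$. Let primes denote the earlier plan that was used in episode $i$. By the induction hypotheses and the minimum in step 4,
$$0\le V_{h+1}-V_{h+1}^*\le V'_{h+1}-V_{h+1}^*\le E'_{h+1}.$$
Lemma 10.4 applies to that earlier plan. At $(s_{i,h},a_{i,h})$ it gives
$$\mathbb V_h(V_{h+1}-V_{h+1}^*)\le H\,\mathbb P_hE'_{h+1}\le He_{i,h}.$$
The lower bound in (6) now implies (3) for $f=V_{h+1}$. Lemma 10.3(b) and (2) give (8).

By (8), $Q_h\ge r_h+\mathbb P_hV_{h+1}\ge Q_h^*\ge0$. Lemma 10.2(c) then gives $V_h\ge V_h^*$. Clipping and the minimum with an earlier optimistic estimate preserve this.

Next, $V_h(s)\le Q_h(s,\pi_h(s))+\alpha$. Subtracting the Bellman equation of $\pi$ and using (8) gives (7) with $2\beta b_h$ in place of the minimum. We may cap this term at $H$, because the left side is at most $H$ and the other terms are nonnegative.

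Finally, by (4), the quantity clipped in the definition of $E_h$ is at least $\alpha+2\bar\beta b_h+\mathbb P_hE_{h+1}$. By (7) and induction, this is at least $V_h-V_h^\pi\in[0,H]$. ∎

### 10.5 Regret and Running Time Analysis

**Theorem 10.6 (Formal version of Theorem 4.2).** Let $\gamma\in(0,1/5]$, $p\in(0,1)$, $K\ge\max\{d,H,\iota\}$ and $c=\max\{1,d\log K/\log A\}$. With probability $1-p$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)\le\begin{cases}O(\sqrt{d^3H^4K\iota^2})&\text{in mode I},\\ O(d\sqrt{H^3K\iota^3})+\mathrm{poly}(d,H,\iota)&\text{in mode II}.\end{cases}$$
Up to factors polynomial in $\log(SAK/p)$, the expected preprocessing time is $2^{O(d)}SA^{1+\gamma}$, and the total time afterwards is $2^{O(d)}H^2KA^\rho$. We may choose either of the following.

- The indexes use $O(SA)$ words besides the feature table, and $\rho=1-\Omega(\gamma^2/c^2)$.
- The index space obeys the same bound as the preprocessing time, and $\rho=1-\Omega(\gamma/c)$.

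All implied constants are absolute.

*Proof.* Put $\Sigma=\sum_{k,h}\sigma_{k,h}^2\ge HK$.

**Summing the bonuses.** By Lemma 7.4(a), $\sum_{k,h}\min\{1,x_{k,h}^2/\sigma_{k,h}^2\}=O(dH\iota)$. In particular, only $O(dH\iota)$ pairs have $x_{k,h}>\sigma_{k,h}$. Applying the Cauchy–Schwarz inequality to the other pairs, we get for every $t>0$
$$\sum_{k,h}\min\{H,tx_{k,h}\}=O\big(dH^2\iota+t\sqrt{dH\iota\,\Sigma}\big). \tag{9}$$

**Unrolling a recursion.** Let $f_{k,h}:\mathcal S\to[-H,H]$ be determined before episode $k$, with $f_{k,H+1}=0$. Define the martingale differences
$$m_{k,h}=\mathbb P_hf_{k,h+1}(s_{k,h},a_{k,h})-f_{k,h+1}(s_{k,h+1}).$$
By Azuma's inequality, with probability $1-p/12$ we have $\sum_k\sum_{h\ge h_0}m_{k,h}\le O(H\sqrt{HK\iota})$ for every $h_0$.

Suppose also that $f_{k,h}(s_{k,h})\le g_{k,h}+\mathbb P_hf_{k,h+1}(s_{k,h},a_{k,h})$ with $g_{k,h}\ge0$. By telescoping, the sum $\sum_kf_{k,1}(s_{k,1})$ and each sum $\sum_k\mathbb P_hf_{k,h+1}(s_{k,h},a_{k,h})$ are at most
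$$\sum_{k,h}g_{k,h}+O(H\sqrt{HK\iota}). \tag{10}$$

Apply this to the functions $V_h-V_h^\pi$ of the current plan. Lemma 10.5, Lemma 10.2(b), inequality (9) and $\alpha HK=1$ give
$$\mathrm{Regret}(K)=O\big(dH^2\iota+\beta\sqrt{dH\iota\,\Sigma}+H\sqrt{HK\iota}\big). \tag{11}$$

**Mode I.** Here $\Sigma=H^3K$ and $\beta=C_\beta d\sqrt\iota$. Substituting into (11) gives the claim.

**Mode II.** By (4) and Lemma 10.2(b),
$$E_h(s_{k,h})\le\alpha+\min\{H,40\bar\beta x_{k,h}\}+\mathbb P_hE_{h+1}(s_{k,h},a_{k,h}).$$
Apply (10) to the functions $E_h$. Then
$$\sum_{k,h}e_{k,h}\le O\Big(H\big(dH^2\iota+\bar\beta\sqrt{dH\iota\,\Sigma}+H\sqrt{HK\iota}\big)\Big)\le\mathrm{poly}(d,H,\iota)\sqrt\Sigma,$$
where the first step uses (5) and (9), and the second uses $\Sigma\ge HK$.

Consider the sum $\sum_h\mathbb V_hV_{h+1}^{\pi^k}(s_{k,h},a_{k,h})$, which lies in $[0,H^3]$. By the law of total variance, its mean given the past and $s_{k,1}$ is the variance of the episode's return. This is at most $H^2$. By Azuma's inequality, with probability $1-p/12$ these sums total at most $H^2K+O(H^3\sqrt{K\iota})$.

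Summing the upper bound in (6), and using (9) with $x_{k,h}\le H$ for its last term, we obtain
$$\Sigma\le2H^2K+\mathrm{poly}(d,H,\iota)\sqrt\Sigma .$$
Thus $\sqrt\Sigma\le H\sqrt{2K}+\mathrm{poly}(d,H,\iota)$. Substituting this and $\beta=C_\beta\sqrt d\,\iota$ into (11) gives the claim.

The failure probabilities add up to at most $p/2+p/4+3\cdot p/12=p$.

**Running time.** There are at most $J$ plans and $O(HK)$ visits to states. We cache the current value at every visited state. Each pair of a plan and a visit then needs $O(1)$ evaluations of step 3, including those for the minimum in mode II. The total is $O(9^dJHK)$ index queries. All other work takes $2^{O(d)}JHK$ operations, up to logarithmic factors.

Since $\epsilon=K^{-C_0}$, we have $(1+1/\epsilon)^d\le A^{(C_0+1)c}$. Theorem 8.1, with $n=A$ and with $(C_0+1)c$ in place of $c$, gives the time and space bounds. ∎

## 11 Lower Bound on the Exponent

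The randomized Orthogonal Vectors Hypothesis (OVH) states the following. For every $\xi>0$ there is a constant $c_0$ such that no bounded-error $O(n^{2-\xi})$-time algorithm decides whether two sets of $n$ Boolean vectors of dimension $c_0\log n$ contain an orthogonal pair. We assume it in the machine model in which the learner runs.

**Lemma 11.1 ([SXY26, Lemma 3.1]).** There are absolute constants $K_0,L_0,w_0$ such that the following holds for all integers $b\ge1$ and $L\ge L_0$. Let $U=\lceil L^{K_0b\sqrt L}\rceil$. There are maps $f,g:\{0,1\}^b\to\{0,\dots,U-1\}^{w_0}$ and a set $W\subseteq\{0,\dots,U\}$ such that, for all $x,y\in(\{0,1\}^b)^L$,
$$\langle x,y\rangle=0\iff\sum_{i=1}^L\langle f(x_i),g(y_i)\rangle\in W .$$

**Theorem 11.2 (Formal version of Theorem 4.3).** Assume OVH. For every $\rho\in(0,1)$ and $a\ge1$, there is a constant $c$ such that no algorithm has all of the following guarantees on linear MDPs with $S=H=1$, $K\ge d$ and $d\log K\le c\log A$:

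- it preprocesses the features in expected time $O(2^{ad}K^aA^a)$;
- it then plays $K$ episodes in time $O(2^{ad}K^aA^\rho)$;
- its regret is at most $(d\log(AK))^aK^{1-1/a}$ with probability $2/3$.

*Proof.* Put $\xi=(1-\rho)/(8a)$, and take $c_0$ from OVH. Let $X,Y$ be an instance with $n$ large.

**Encoding.** Let $b=\lceil\frac12\log_2\log n\rceil$, and let $L$ be a large constant. Then $U=(\log n)^{O(1)}$. There are $U^{2w_02^b}=n^{o(1)}$ candidate pairs $(f,g)$. For each, let $W$ be the set of values attained on orthogonal pairs, and test the conclusion of Lemma 11.1 on all $4^{bL}$ inputs. This finds a valid encoding in time $n^{o(1)}$.

Split each vector into $t=\lceil c_0\log n/(bL)\rceil$ pieces of $bL$ bits, padding with zeros. Let $f_j(x),g_j(y)\in\mathbb Z^{w_0L}$ be the concatenated encodings of the $j$th pieces. For $v\in W^t$, define
$$\psi(x)=\bigoplus_{j=1}^t(f_j(x),1)^{\otimes2},\qquad\chi(y,v)=\bigoplus_{j=1}^t(g_j(y),-v_j)^{\otimes2}.$$
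Then
$$\langle\psi(x),\chi(y,v)\rangle=\sum_{j=1}^t\big(\langle f_j(x),g_j(y)\rangle-v_j\big)^2 .$$
This is a nonnegative integer. It vanishes for some $v$ exactly when $x$ and $y$ are orthogonal. Moreover, $|W|^t\le n^{O(c_0\log L/\sqrt L)+o(1)}$, which is at most $n^\xi$ once $L$ is large enough.

**The MDPs.** Put $d=t(w_0L+1)^2+1=O(\log n/\log\log n)$ and $Z=dU^2$. Both $\psi$ and $\chi$ have Euclidean norm at most $Z$.

Split $X$ into groups of size $A=\lceil n^{1/(2a)}\rceil$, repeating vectors to fill the last group. Each group is an action set. For every $(y,v)$, consider the one-state MDP with
$$\phi(x)=\tfrac12\big(1,\psi(x)/Z\big),\qquad\theta=2\big(1,-\chi(y,v)/Z\big),\qquad\mu=(2,0,\dots,0).$$
It satisfies the conditions of Section 3.2 for $d\ge8$. Every reward is either $1$ or at most $1-Z^{-2}$, and reward $1$ certifies an orthogonal pair.

Choose $K=\lceil(2Z^2(2d\log A)^a)^a\rceil=(\log n)^{O(1)}$. Then $d\le K\le A$, and $d\log K\le c\log A$ for a constant $c$ that depends only on $\rho$ and $a$.

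**The reduction.** Suppose the algorithm exists for this $c$. Its regret bound is at most $K/(2Z^2)$. If an action of reward $1$ exists, the algorithm therefore plays one with probability at least $2/3$.

The features do not depend on $(y,v)$, so we preprocess each group once. We then run the learner for every group and every $(y,v)$, undoing its memory changes after each run. We accept if reward $1$ is ever observed. The expected total time is
$$n^{3/2+o(1)}+\frac nA\cdot n^{1+\xi+o(1)}\cdot A^\rho\le n^{2-3\xi+o(1)} .$$
The error is one-sided. Truncation and a constant number of repetitions give a bounded-error $O(n^{2-\xi})$-time algorithm, which contradicts OVH. ∎
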